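\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The geometric control condition and boundary controllability in average for the wave equation with unknown speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: We study the boundary control of the average of a family of wave equations whose constant speed is unknown and follows a probability law with compact support in $(0,\infty)$. The only geometric assumption is that a single wave equation is exactly controllable, as it is under the geometric control condition. On the law we assume a lower bound for its Mellin transform. It holds whenever the distribution function has a power expansion at the lowest speed, whatever the rest of the law may be. We prove that the mean position and the mean velocity can be steered exactly between data of a Gevrey class in large time, and up to finitely many modes in any time beyond the control time of the slowest wave. For the mean position alone it suffices that the law is not extremely flat at the lowest speed. For a uniformly distributed coefficient, a case left open by Abdelli and Castro even for the string, finitely many derivatives of the data are enough. For the standard bump density, all data in $L^2\times H^{-1}$ are null controllable in average in large time. Counterexamples show that, with $L^2$ controls, neither a loss of regularity nor the time of the slowest wave can be avoided in general.}

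\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain with smooth boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be open. We study the family of controlled wave equations
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
u_{tt}-a(\sigma)\Delta u=0 & \text{in }\Omega\times(0,T),\\
u=f\,1_{\Gamma_0} & \text{on }\Gamma\times(0,T),\\
u(0)=u^0,\quad u_t(0)=u^1 & \text{in }\Omega .
\end{array}\right.
\end{equation}
The unknown parameter $\sigma$ ranges over a probability space $\Upsilon$, for instance an interval with normalized Lebesgue measure. The function $a$ is measurable and lies between two positive constants. Only the law $\mu$ of the speed $c=\sqrt{a(\sigma)}$ will matter. We write $\E$ for the average, and $c_0$ and $c_1$ for the smallest and largest points of the support of $\mu$. The initial data are \textbf{controllable in average} to a target $(u_T^0,u_T^1)$ if some $f$, independent of $\sigma$, gives
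\begin{equation}\label{goal}
\E\,u(T)=u_T^0,\qquad \E\,u_t(T)=u_T^1 .
\end{equation}

This notion is due to Zuazua \cite{Z}. For heat and Schr\"odinger equations, continuous laws are treated in \cite{LuZ}, \cite{BZ} and \cite{BE}. Much less is known for waves. Lazar and Zuazua \cite{LaZ} consider finitely many equations with an internal control, and separate the different speeds microlocally. That separation is not available on the boundary, where the traces of waves with different speeds overlap in phase space. Loh\'eac and Zuazua \cite{LoZ} deal with laws that are small perturbations of a Dirac mass. They obtain further results for the string from time periodicity, under arithmetic conditions on the speeds.

Our starting point is the work of Abdelli and Castro \cite{AC}. They approximate the controls in (\ref{goal}) numerically, assuming an observability inequality in average, and point out that the existence of controls is open even for $d=1$ and $a(\sigma)=\sigma$. Their experiments lead them to conjecture that (\ref{wave}) is controllable in average in large time for any parameter interval, and that it is enough for a subinterval of the speeds to be controllable. They also observe that the control concentrates at the end of the time interval.

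We address this existence problem in any dimension. Let $T_*$ be the infimum of the times in which the wave equation with speed $1$ is exactly controllable from $\Gamma_0$, in $X=L^2(\Omega)\times H^{-1}(\Omega)$ and with $L^2$ controls. Our geometric assumption is
\begin{equation}\tag{G}
T_*<\infty .
\end{equation}
It holds under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. To state the assumption on the law, put
\[
L(z)=\E\big[(c/c_0)^{-z}\big],\qquad Z_K=\{z\in\mathbb{C}\setminus\{0\}:\ \re z\ge K|z|^\gamma\}.
\]
We require that, for some $\gamma\in(0,1)$ and $K\ge1$,
\begin{equation}\tag{H}
|L(z)|\ge e^{-K|z|^\gamma}\qquad\text{for all } z\in Z_K .
\end{equation}
We show in Proposition \ref{examples} that (H) holds if
\begin{equation}\label{power}
\mu([c_0,c_0+x])=bx^\beta+O(x^{\beta'})\quad\text{as }x\to0^+,\qquad b>0,\quad 0\le\beta<\beta' .
\end{equation}
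No density is needed in (\ref{power}), and nothing is asked of $\mu$ away from $c_0$. Every real analytic $a$ on a compact interval is covered. For the mean position we only need that, for some $p>0$,
\begin{equation}\tag{F}
\mu([c_0,c_0+x])\ge\exp(-x^{-p})\qquad\text{for all small }x>0 .
\end{equation}
This holds for every H\"older continuous $a$ on a compact interval.

Let $\Lambda$ be the square root of the positive Dirichlet Laplacian. The data will be taken in the Gevrey spaces
\[
\cG_r^\gamma=\{y\in X:\ e^{r\Lambda^\gamma}y\in X\},\qquad \|y\|_{\cG_r^\gamma}=\|e^{r\Lambda^\gamma}y\|_X .
\]
They contain the finite sums of eigenfunctions and the compactly supported data of Gevrey order less than $1/\gamma$. Assuming (G), we prove the following.
\begin{enumerate}
\item Under (H), system (\ref{wave}) is exactly controllable in average in some $\cG_r^\gamma$ for large $T$, and hence approximately controllable in average in $X$. For every $T>T_*/c_0$, exact controllability in such a space holds up to finitely many modes (Theorem \ref{main}).
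\item Under (F), the same is true for the mean position (Theorem \ref{position}).
\item If (H) holds and $\mu$ has a density of Gevrey order $1/\gamma$, all data in $X$ are null controllable in average for large $T$. The control can be supported in a final interval of fixed length (Theorem \ref{null}).
\item For a class of laws that includes $a(\sigma)=\sigma$ on any compact interval of $(0,\infty)$, data of finite Sobolev regularity are exactly controllable in average in large time. If controls of negative Sobolev order in time are allowed, all of $X$ is controllable in average as soon as $T>T_*/c_1$ (Theorem \ref{finite}).
\end{enumerate}
Some restriction on the data is necessary. With $L^2$ controls, the conjecture is false in the whole space $X$ for every law without atoms. Even null controllability in $X$ can fail at all times, and a controllable subinterval of speeds is not always enough (Proposition \ref{negative}).

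The idea of the proof is as follows. A control acts on the wave of speed $c$ as a dilated control acts on the slowest wave. Dilation lowers frequencies, so it is a strong contraction in norms that involve many derivatives. In such norms the lowest speeds dominate, however improbable they are, and this replaces the smallness assumption of \cite{LoZ}. We invert the average of the dilations with the Mellin transform and remove the error with a Neumann series. The inversion follows Ehrenpreis's treatment of convolution equations \cite{E}, and (H) is a Gevrey analogue of his hyperbolicity condition. We also use the fact, due to Dehman and Lebeau \cite{DL} and to Ervedoza and Zuazua \cite{EZ}, that HUM controls with a time cutoff inherit the regularity of the data.

Section \ref{s2} expresses the average through dilations. Section \ref{s3} gives uniform Gevrey bounds for the controls of a single equation, and Section \ref{s4} inverts the average. The main theorems are proved in Section \ref{s5}. Section \ref{s6} contains examples and null controllability, Section \ref{s7} the results with finite loss, and Section \ref{s8} the counterexamples.

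\section{The average as a mean of dilations}\label{s2}

In this section we rewrite (\ref{goal}) in terms of the wave equation with speed $1$.

Let $\{w_k\}$ be a real orthonormal basis of $L^2(\Omega)$ with $\Lambda w_k=\lambda_kw_k$ and $0<\lambda_1\le\lambda_2\le\dots$. We identify $(u^0,u^1)\in X$ with the element $y=(y_k^0,y_k^1)_k$ of $\ell^2\times\ell^2$ given by $y_k^0=\langle u^0,w_k\rangle$ and $y_k^1=\lambda_k^{-1}\langle u^1,w_k\rangle$. Put $U=L^2(\Gamma_0)$ and $b_k=\lambda_k^{-1}\partial_\nu w_k|_{\Gamma_0}$. For a $U$-valued function $g$ of one variable, $\|g\|$ is its $L^2$ norm. We allow complex values, since the real part of a control for real data is again a control.

The coefficients $u_k=\langle u,w_k\rangle$ of the solution of (\ref{wave}) satisfy
\begin{equation}\label{modes}
u_k''+c^2\lambda_k^2u_k=-c^2\lambda_k\langle f,b_k\rangle_U .
\end{equation}
This also defines the solution when $f$ is a $U$-valued distribution with compact support in $(0,T)$. For $f=0$, the average at time $T$ is obtained from the initial data by the operator $W(T)$ that acts on the $k$th mode as
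\begin{equation}\label{free}
\E\begin{pmatrix}\cos(cT\lambda_k)& c^{-1}\sin(cT\lambda_k)\\ -c\sin(cT\lambda_k)&\cos(cT\lambda_k)\end{pmatrix}.
\end{equation}
It commutes with $\Lambda$ and is bounded uniformly in $T$. Thus (\ref{goal}) amounts to reaching
\begin{equation}\label{defy}
y=(u_T^0,u_T^1)-W(T)(u^0,u^1)
\end{equation}
in average from rest, and $y$ is as regular as the data.

For a $U$-valued function $g$ with bounded support, define $\cR g=(\cR_0g,\cR_1g)$ by
\[
(\cR_0g)_k=\int\sin(T\lambda_ks)\langle g(s),b_k\rangle_U\,ds,\qquad
(\cR_1g)_k=\int\cos(T\lambda_ks)\langle g(s),b_k\rangle_U\,ds ,
\]
and put
\[
A_jg(s)=\E\big[c^j\,g(s/c)\big],\qquad j=0,1,2,\dots
\]

\begin{lem}\label{formula}
Let $g$ be supported in $[0,1]$ and let $f(T-Ts)=-g(s)/T$. The average at time $T$ of the solutions of (\ref{wave}) that start from rest is
\[
\cA g=(\cR_0A_0g,\ \cR_1A_1g).
\]
\end{lem}

\begin{proof}
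By (\ref{modes}),
\begin{align*}
u_k(T)&=c\int\sin(cT\lambda_ks)\langle g(s),b_k\rangle_U\,ds,\\
\lambda_k^{-1}u_k'(T)&=c^2\int\cos(cT\lambda_ks)\langle g(s),b_k\rangle_U\,ds .
\end{align*}
Replace $s$ by $s/c$ and take the average.
\end{proof}

The operator $\cR$ is the adjoint of
\[
\cO y(s)=\sum_k\big(y_k^0\sin(T\lambda_ks)+y_k^1\cos(T\lambda_ks)\big)b_k .
\]
This is the normal derivative on $\Gamma_0$, at time $Ts$, of a free wave with speed $1$ and energy $\frac12\|y\|^2$. Fix $T_1>T_*$. Choose $0<\delta<\theta<1$ and a compact interval $J\subset(\delta,\theta)$ with $T_1|J|>T_*$, and put $I=(0,1+c_1)$. We use the direct inequality for the wave equation and the observability inequality, which is equivalent to exact controllability \cite{Li}. Applying them on consecutive time intervals of length $T_1|J|$, we find $C_0\ge1$ such that
\begin{equation}\label{obs}
\|\cO y\|_{L^2(I;U)}\le C_0\|y\|,\qquad \|y\|\le C_0\|\cO y\|_{L^2(J;U)}\qquad\text{for all }T\ge T_1 .
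\end{equation}

Let $D(y^0,y^1)=(-T\Lambda y^1,T\Lambda y^0)$. This operator is skew-adjoint, $\|D^ny\|=\|(T\Lambda)^ny\|$, and $\cO(e^{tD}y)(s)=\cO y(s+t)$. Hence $(\cO y)'=\cO Dy$ and $\cR g'=D\cR g$. It follows that
\begin{equation}\label{compare}
\|D^n(\cA g-\cR h)\|\le C_0\sum_{j=0,1}\|(A_jg-h)^{(n)}\|
\end{equation}
whenever $A_0g-h$ and $A_1g-h$ belong to $H_0^n(I;U)$.

For $g$ with compact support in $(0,\infty)$ we use the Mellin transform $\tilde g(z)=\int g(s)s^{-z-1}ds$. With $(z)_n=z(z-1)\cdots(z-n+1)$, we have
\begin{equation}\label{mellin}
(z)_n\,\tilde g(z)=\int g^{(n)}(s)\,s^{n-z-1}ds,\qquad \widetilde{A_jg}(z)=\E[c^{j-z}]\,\tilde g(z),
\end{equation}
and Plancherel's theorem gives
\begin{equation}\label{planch}
\|g^{(n)}\|^2=\frac1{2\pi}\int_{\re z=n-1/2}\|(z)_n\,\tilde g(z)\|_U^2\,|dz| .
\end{equation}

\section{Regular controls for a single speed}\label{s3}

We now construct a right inverse of $\cR$ by the method of \cite{DL}, \cite{EZ}. What we need in addition is a bound that does not depend on the number of derivatives.

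Fix $\gamma\in(0,1)$ and put $\kappa=1/\gamma$. For $\varepsilon>0$ let
\[
M_n=\varepsilon^n(n!)^\kappa,\qquad |y|_\varepsilon=\sup_{n\ge0}\frac{\|D^ny\|}{M_n},\qquad |h|_\varepsilon=\sup_{n\ge0}\frac{\|h^{(n)}\|}{M_n}.
\]
We denote by $\cE_\varepsilon$ the space of smooth $U$-valued functions $h$ supported in $[\delta,\theta]$ with $|h|_\varepsilon<\infty$. For $\ell\ge0$, let $P$ be the projection onto the modes with $T\lambda_k\ge\ell$, and let $Y_\varepsilon$ be the Banach space of those $y\in PX$ with $|y|_\varepsilon<\infty$. We have $\|Dy\|\ge\ell\|y\|$ on $PX$ and $M_{n+1}=\varepsilon(n+1)^\kappa M_n$. Therefore, for $y\in PX$ and $B\ge1$,
\begin{equation}\label{low}
\frac{\|D^ny\|}{M_n}\le\frac1B\,\frac{\|D^Ny\|}{M_N}\qquad\text{if } n<N\text{ and }\ell\ge B\varepsilon N^\kappa .
\end{equation}

All our cutoff functions $\chi$ are chosen of Gevrey order in $(1,\kappa)$, so that $\sum_jb^j\|\chi^{(j)}\|_\infty/M_j<\infty$ for all $b,\varepsilon>0$. In Leibniz's formula we use
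\begin{equation}\label{leib}
\binom njM_{n-j}=\binom nj^{1-\kappa}\frac{M_n}{M_j}\le\frac{M_n}{M_j}.
\end{equation}
Fix such a cutoff $\eta$, supported in $[\delta,\theta]$, with $0\le\eta\le1$ and $\eta=1$ on $J$. By (\ref{obs}), the operator $G=P\cR\,\eta\,\cO$ is invertible on $PX$, with $\|G^{-1}\|\le C_0^2$. We set
\[
Sy=\eta\,\cO G^{-1}y,\qquad\text{so that}\qquad P\cR Sy=y,\quad \|Sy\|\le C_0^3\|y\|\qquad(y\in PX).
\]

\begin{lem}\label{hum}
Let $C_1=4C_0^3$ and $T\ge T_1$.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$ there is $\ell_0$, independent of $T$, such that $|Sy|_\varepsilon\le C_1|y|_\varepsilon$ for $\ell\ge\ell_0$ and $y\in Y_\varepsilon$.
\item[(ii)] For each $n$ there is $\ell_0$, independent of $T$, such that $\|(Sy)^{(n)}\|\le C_1\|D^ny\|$ for $\ell\ge\ell_0$ and $y\in PX$ in the domain of $D^n$.
\end{enumerate}
\end{lem}

\begin{proof}
The operator $e^{tD}Ge^{-tD}$ is obtained from $G$ by translating $\eta$. It is therefore a smooth function of $t$ near $0$ in operator norm, and so is its inverse. Hence $G^{-1}$ preserves the domain of $D^n$. For $x=G^{-1}y$, Leibniz's formula gives
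\begin{equation}\label{commut}
D^ny=GD^nx+\sum_{j=1}^n\binom njP\cR\big(\eta^{(j)}\cO D^{n-j}x\big).
\end{equation}

(i) Put
\[
a_n=\frac{\|D^nx\|}{M_n},\qquad \alpha_n=\sum_{j=1}^n\binom nj^{1-\kappa}\frac{\|\eta^{(j)}\|_\infty}{M_j}.
\]
Since $\kappa>1$, dominated convergence shows that $\alpha_n\to0$. From (\ref{obs}), (\ref{leib}) and (\ref{commut}),
\[
a_n\le C_0^2|y|_\varepsilon+C_0^4\alpha_n\max_{j<n}a_j,\qquad
\frac{\|(Sy)^{(n)}\|}{M_n}\le C_0(1+\alpha_n)\max_{j\le n}a_j .
\]
Choose $N\ge1$ with $C_0^4\alpha_n\le1/2$ for $n\ge N$. Let $B=1+\sup_n\alpha_n$ and $\ell_0=B\varepsilon N^\kappa$. By (\ref{low}), $a_j\le a_N/B$ for $j<N$. The first inequality then gives $a_N\le2C_0^2|y|_\varepsilon$, and by induction $a_n\le2C_0^2|y|_\varepsilon$ for all $n\ge N$. The second inequality now gives the claim, both for $n\ge N$ and for $n<N$.

(ii) Put $\alpha=\sum_{j=1}^n\binom nj\|\eta^{(j)}\|_\infty\ell^{-j}$. Since $\|D^{n-j}x\|\le\ell^{-j}\|D^nx\|$, we get in the same way
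\[
\|D^nx\|\le C_0^2\|D^ny\|+C_0^4\alpha\|D^nx\|,\qquad \|(Sy)^{(n)}\|\le C_0(1+\alpha)\|D^nx\| .
\]
It suffices to take $\ell$ so large that $C_0^4\alpha\le1/2$.
\end{proof}

\section{Inversion of the average}\label{s4}

Given $h\in\cE_\varepsilon$, we look for $g$ such that $A_0g$ and $A_1g$ are close to $h$ in high order norms. The time $T$ plays no role in this section.

From now on, unless stated otherwise, we choose the unit of time so that $c_0=1$. This replaces $T$ by $c_0T$ and multiplies velocities by a constant. Then $L(z)=\E[c^{-z}]$ is entire, and $|L(z)|\le1$ for $\re z\ge0$. We begin with the decay of the Mellin transform of a Gevrey function.

\begin{lem}\label{decay}
Let $K_1\ge1$, $q>1$ and $0<\delta_0<\theta_0\le1$. There are $\varepsilon_0>0$ and $C$ with the following property. If $\varepsilon\le\varepsilon_0$, $h$ is supported in $[\delta_0,\theta_0]$ and $|h|_\varepsilon\le1$, then
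\[
\|(z)_n\tilde h(z)\|_U\le C\,(q\theta_0)^nM_n\,\delta_0^{-\re z}\,e^{-K_1|z|^\gamma}\qquad(n\ge0,\ \re z\ge1).
\]
\end{lem}

\begin{proof}
By (\ref{mellin}), for every $m$,
\begin{equation}\label{crude}
\|(z)_m\tilde h(z)\|_U\le\theta_0^mM_m\,\delta_0^{-\re z-1}.
\end{equation}
Put $K_2=K_1(2+1/\log q)$. If $K_1|z|^\gamma\le n\log q$, the claim follows from (\ref{crude}) with $m=n$. The same is true if $|z|<2K_2|z|^\gamma$, because these $z$ form a bounded set.

In the remaining case, take $j=\lceil K_1|z|^\gamma\rceil$ and $m=n+j$. Then $m\le K_2|z|^\gamma\le|z|/2$, and so
\[
|(z-n)\cdots(z-m+1)|\ge(|z|/2)^j,\qquad M_m\le(\varepsilon m^\kappa)^jM_n\le(\varepsilon K_2^\kappa|z|)^jM_n .
\]
Now (\ref{crude}) gives $\|(z)_n\tilde h(z)\|_U\le(2\varepsilon K_2^\kappa)^j\theta_0^nM_n\delta_0^{-\re z-1}$. We conclude by taking $\varepsilon_0=(2eK_2^\kappa)^{-1}$.
\end{proof}

\begin{defn}
An \textbf{admissible path} is a locally rectifiable path $\cC$, going from $\im z=-\infty$ to $\im z=+\infty$, such that $\int_\cC|z|^{-2}|dz|<\infty$ and, for some $K$,
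\[
1\le\re z\le K|z|^\gamma,\qquad |L(z)|\ge e^{-K|z|^\gamma}\qquad(z\in\cC).
\]
\end{defn}

Under (H), the boundary of $Z_K$ is an admissible path. In what follows, $C_\varepsilon$ denotes constants that may depend on $\varepsilon$ but not on $n$ or $h$.

\begin{lem}\label{inverse}
Suppose that there is an admissible path $\cC$, and fix $q>1$ with $q^3\theta<1$. For all small $\varepsilon$ there is a bounded linear map $Q:\cE_\varepsilon\to L^2(0,1;U)$ such that $A_0Qh-h\in C_c^\infty(I;U)$ and
\[
\|(A_0Qh-h)^{(n)}\|\le C_\varepsilon\,q^{-n}M_n|h|_\varepsilon\qquad(n\ge0).
\]
\end{lem}

\begin{proof}
Let $|h|_\varepsilon\le1$, and define
\begin{equation}\label{defv}
v(s)=\frac1{2\pi i}\int_\cC\frac{\tilde h(z)}{L(z)}\,s^z\,dz,\qquad 0<s\le c_1 .
\end{equation}
We apply Lemma \ref{decay} with $K_1=1+K+K\log(c_1/\delta)$. For small $\varepsilon$ it gives
\begin{equation}\label{integrand}
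e^{K|z|^\gamma}\|(z)_n\tilde h(z)s^{z-n}\|_U\le C(q\theta/s)^nM_n\,e^{-|z|^\gamma}\qquad\text{if }1\le\re z\le K|z|^\gamma .
\end{equation}
Hence we can differentiate under the integral sign, and
\begin{equation}\label{boundv}
\|v^{(n)}(s)\|_U\le C(q\theta/s)^nM_n\qquad(0<s\le c_1).
\end{equation}
By Fubini's theorem, $A_0v(s)=\frac1{2\pi i}\int_\cC\tilde h(z)s^zdz$. This integrand is entire. The horizontal segments that join $\cC$ to the line $\re z=1$ lie in the region where (\ref{integrand}) holds, so we may move $\cC$ to that line. Mellin inversion then yields $A_0v=h$ on $(0,c_1]$.

Let $\chi$ be a cutoff equal to $1$ for $s\le q^2\theta$ and to $0$ for $s\ge q^3\theta$, and put $Qh=\chi v$. Then
\[
A_0Qh-h=-A_0\big((1-\chi)v\big)\qquad\text{on }(0,c_1].
\]
The right-hand side vanishes for $s\le q^2\theta$, because $c\ge1$. The left-hand side vanishes for $s\ge q^3\theta c_1$. On $[q^2\theta,c_1]$, (\ref{boundv}) gives $\|v^{(n)}\|_U\le Cq^{-n}M_n$. By (\ref{leib}), $(1-\chi)v$ satisfies the same bounds with a constant $C_\varepsilon$. The operator $A_0$ preserves them, again because $c\ge1$.
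\end{proof}

This takes care of the position. The velocity involves the different average $A_1$, and it is here that we use the full strength of (H).

\begin{lem}\label{velocity}
Assume (H), take $\cC=\partial Z_K$, and let $\omega>0$. There are $\varepsilon>0$ and $n_1$ such that, for all $h\in\cE_\varepsilon$, we have $Qh\in C_c^\infty((0,1);U)$ and
\[
\|(A_jQh-h)^{(n)}\|\le\omega M_n|h|_\varepsilon\qquad(j=0,1,\ n\ge n_1).
\]
\end{lem}

\begin{proof}
Let $|h|_\varepsilon\le1$, $g=Qh$ and $\delta'=e^{-2}\delta$. In $Z_K$ we have $|L(z)|^{-1}\le e^{\re z}$ and $\|\tilde h(z)\|_U\le\delta^{-\re z-1}$. For $s\le\delta'$, the integrand in (\ref{defv}) is therefore holomorphic in $Z_K$ and bounded there by $\delta^{-1}e^{-\re z}\le\delta^{-1}e^{-|z|^\gamma}$. Cauchy's theorem gives $v(s)=0$. Thus $g$ is supported in $[\delta',q^3\theta]$. By (\ref{boundv}) and (\ref{leib}),
\begin{equation}\label{boundg}
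|g|_{\varepsilon/\delta'}\le C_\varepsilon .
\end{equation}

We next compare $L(z-1)$ with $L(z)$. Let $K'\ge4K$ and $z\in Z_{K'}$, so that $\re z\ge4$. The disc $|\zeta-z|\le\frac12\re z$ lies in $Z_K$. On this disc, $\psi(\zeta)=\log(L(\zeta)/L(z))$ is holomorphic, $\psi(z)=0$, and
\[
\re\psi\le K|z|^\gamma\le(K/K')\re z .
\]
The Borel--Carath\'eodory inequality gives $|\psi(z-1)|\le8K/K'$. We fix $K'$ so large that
\begin{equation}\label{ratio}
|L(z-1)-L(z)|\le\frac\omega4|L(z)|\qquad(z\in Z_{K'}).
\end{equation}

The Mellin transform of $A_1g-A_0g$ is $(L(z-1)-L(z))\tilde g(z)$. We use (\ref{planch}) with $n\ge2$ and split the line $\re z=n-1/2$ in two parts. By (\ref{ratio}), the part inside $Z_{K'}$ contributes at most $\frac\omega4\|(A_0g)^{(n)}\|$ to the norm.

On the other part, $|z|^\gamma\ge n/(2K')$ and $|L(z-1)-L(z)|\le2$. We apply Lemma \ref{decay} on the interval $[\delta',1]$, with $2$ in place of $q$ and with $K_1=1+2K'\log(4/\delta'^2)$. None of these parameters depends on $\varepsilon$, so we can now fix $\varepsilon$ small enough for Lemma \ref{inverse} and such that $\varepsilon/\delta'\le\varepsilon_0$. By (\ref{boundg}), on this part of the line,
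\[
\|(z)_n\tilde g(z)\|_U\le C_\varepsilon(2/\delta'^2)^nM_n\,e^{-K_1|z|^\gamma}\le C_\varepsilon2^{-n}M_n\,e^{-|z|^\gamma}.
\]
Altogether,
\[
\|(A_1g-A_0g)^{(n)}\|\le\frac\omega4\|(A_0g)^{(n)}\|+C_\varepsilon2^{-n}M_n .
\]
By Lemma \ref{inverse}, $\|(A_0g-h)^{(n)}\|\le C_\varepsilon q^{-n}M_n$, and in particular $\|(A_0g)^{(n)}\|\le2M_n$ for large $n$. Both estimates follow for $n\ge n_1$, with $n_1$ independent of $h$.
\end{proof}

\section{Controllability in average}\label{s5}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (G) and (H).
\begin{enumerate}
\item[(i)] There are $T_0,r,C>0$ with the following property. For every $T\ge T_0$ and all initial data and targets in $\cG_r^\gamma$, there is a control $f\in C_c^\infty((T-T_0,T);L^2(\Gamma_0))$ for which (\ref{goal}) holds. It is enough that the state $y$ in (\ref{defy}) belongs to $\cG_r^\gamma$, and then $\|f\|\le C\|y\|_{\cG_r^\gamma}$.
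\item[(ii)] For every $T>T_*/c_0$ there are $r$ and $k_0$ with the following property. For all initial data and targets in $\cG_r^\gamma$, there is $f\in C_c^\infty((0,T);L^2(\Gamma_0))$ for which (\ref{goal}) holds in every mode $k\ge k_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c_0=1$ and fix $T_1>T_*$. This determines $\delta$, $\theta$, $C_0$ and $C_1$. Put $\omega=1/(4C_0C_1)$ and take $\varepsilon$ and $n_1$ from Lemma \ref{velocity}. Then take $\ell_0$ from Lemma \ref{hum}(i), and let $\ell=\max(\ell_0,\varepsilon n_1^\kappa)$. None of these numbers depends on $T\ge T_1$.

For $x\in Y_\varepsilon$, put $h=Sx$ and
\[
\mathcal{K}x=P\cA QSx-x=P(\cA Qh-\cR h).
\]
By (\ref{compare}) and Lemmas \ref{hum} and \ref{velocity},
\[
\|D^n\mathcal{K}x\|\le2C_0\,\omega\,C_1M_n|x|_\varepsilon=\tfrac12M_n|x|_\varepsilon\qquad(n\ge n_1).
\]
By (\ref{low}) with $B=1$, the same bound holds for $n<n_1$. Thus $\mathcal{K}$ has norm at most $1/2$ on $Y_\varepsilon$, and $\mathrm{Id}+\mathcal{K}$ is invertible.

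For $\lambda>0$ and all $n$,
\[
\frac{(T\lambda)^n}{M_n}=\left(\frac{(T\lambda/\varepsilon)^{\gamma n}}{n!}\right)^\kappa\le e^{r\lambda^\gamma},\qquad r=\kappa(T/\varepsilon)^\gamma .
\]
Hence $|Py|_\varepsilon\le\|y\|_{\cG_r^\gamma}$. For $y\in\cG_r^\gamma$, the function $g=QS(\mathrm{Id}+\mathcal{K})^{-1}Py$ belongs to $C_c^\infty((0,1);U)$ and satisfies
\[
P\cA g=Py,\qquad \|g\|\le C\|y\|_{\cG_r^\gamma}.
\]
With $T_1=T$, Lemma \ref{formula} gives (ii).

For (i), fix any $T_1>T_*$ and put $T_0=\max(T_1,\ell/\lambda_1)$. For $T=T_0$ the projection $P$ is the identity, so $y$ is reached exactly from rest. For $T>T_0$, we use the same control translated to $(T-T_0,T)$.
\end{proof}

\begin{rem}
Since $\cG_r^\gamma$ is dense in $X$, system (\ref{wave}) is approximately controllable in average in $X$ for $T\ge T_0$. By the duality identity in \cite[Lemma 1]{AC}, part (i) also gives
\[
\|e^{-r\Lambda^\gamma}(\phi^0,\phi^1)\|_{H_0^1\times L^2}^2\le C\int_0^T\!\!\int_{\Gamma_0}\big|\E[a(\sigma)\,\partial_\nu\phi]\big|^2 ,
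\]
where $\phi$ solves the uncontrolled equation with final data $(\phi^0,\phi^1)$ independent of $\sigma$. In particular, the averaged normal derivative determines these data.
\end{rem}

For the position we only need an admissible path, and the positivity of $\mu$ provides one under (F). We use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Le} in the following form. There is an absolute constant $C$ such that, if $F$ is holomorphic in $|z|\le2eR$ with $F(0)=1$ and $|F|\le M$, then $|F|\ge M^{-C}$ in $|z|\le R$ outside a family of discs whose radii add up to at most $R/100$.

\begin{lem}\label{path}
Under (F) there is an admissible path, with $\gamma=(2p+1)/(2p+2)$.
\end{lem}

\begin{proof}
Put $\alpha=p/(p+1)$, so that $1+\alpha=2\gamma$. For $R\ge1$ and $x>0$ we have $L(R)\ge e^{-Rx}\mu([1,1+x])$. Taking $x=R^{\alpha-1}$, we obtain $L(R)\ge\exp(-CR^\alpha)$.

Let $\zeta\in\partial Z_2$, $R=|\zeta|$ and $\xi=\re\zeta=2R^\gamma$. The function $L$ is bounded by $1$ in the half-plane $\re z\ge\xi$, so the Poisson inequality gives
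\[
\frac1\pi\int_{\mathbb{R}}\log\frac1{|L(\xi+i\tau)|}\,\frac{R\,d\tau}{R^2+\tau^2}\le\log\frac1{L(\xi+R)}\le CR^\alpha .
\]
The integrand is nonnegative. Hence the integral of $\log(1/|L(\xi+i\tau)|)$ over $|\tau-\im\zeta|\le\xi/100$ is at most $CR^{1+\alpha}\le C\xi^2$. So there is $\zeta'$ with $\re\zeta'=\xi$, $|\zeta'-\zeta|\le\xi/100$ and $|L(\zeta')|\ge e^{-C\xi}$.

Apply the minimum modulus theorem to $L(\zeta'+\cdot)/L(\zeta')$, with radius $\xi/6$. The exceptional discs have total diameter at most $\xi/300$. Therefore there is a circle centred at $\zeta$, with radius between $0.10\,\xi$ and $0.11\,\xi$, on which $|L|\ge e^{-C\xi}$.

Start at the real point $\zeta_0$ of $\partial Z_2$. Moving upwards along this curve, let $\zeta_{j+1}$ be the first point with $|\zeta_{j+1}-\zeta_j|=0.05\re\zeta_j$. This distance is larger than the difference of the two corresponding radii and smaller than their sum, so consecutive circles intersect. Arcs of these circles and of their complex conjugates form a path $\cC$ from $\im z=-\infty$ to $\im z=+\infty$.

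On the $j$th circle, $|z|$ is comparable to $|\zeta_j|$ and $1\le0.89\re\zeta_j\le\re z\le1.11\re\zeta_j$. This gives the required bounds on $\re z$ and $|L|$. The length of that circle is at most $C|\zeta_{j+1}-\zeta_j|$, so that $\int_\cC|z|^{-2}|dz|\le C\int_{\partial Z_2}|z|^{-2}|dz|<\infty$.
\end{proof}

\begin{theorem}\label{position}
Assume (G) and (F), and let $\gamma=(2p+1)/(2p+2)$. Then both parts of Theorem \ref{main} hold with $L^2$ controls, and with (\ref{goal}) replaced by $\E\,u(T)=u_T^0$.
\end{theorem}

\begin{proof}
Take the path of Lemma \ref{path}, and $\varepsilon$ and $Q$ from Lemma \ref{inverse}. For $h\in\cE_\varepsilon$,
\[
\|D^n(\cR A_0Qh-\cR h)\|\le C_0C_\varepsilon q^{-n}M_n|h|_\varepsilon\le\frac{M_n|h|_\varepsilon}{2C_1}\qquad(n\ge n_1),
\]
if $n_1$ is large. The proof of Theorem \ref{main} now applies with $\cR A_0$ in place of $\cA$. By Lemma \ref{formula}, the first component of $\cR A_0g$ is the mean position.
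\end{proof}

\section{Examples and null controllability in average}\label{s6}

We first check (H) for three families of laws.

\begin{proposition}\label{examples}
Condition (H) holds in each of the following cases.
\begin{enumerate}
\item[(i)] The law has an atom at $c_0$. Any $\gamma\in(0,1)$ can be taken.
\item[(ii)] The law satisfies (\ref{power}), where we may assume $\beta'\le\beta+1$. One can take $\gamma=(\beta+1)/(\beta'+1)$.
\item[(iii)] The law has a density proportional to $\exp\big(-1/((c-c_0)(c_1-c))\big)$ on $(c_0,c_1)$. One can take $\gamma=1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) $L(z)\to\mu(\{c_0\})$ uniformly as $\re z\to\infty$, and $\re z\ge K$ in $Z_K$.

(ii) Let $\Phi(x)=\mu([c_0,c_0e^x])$. Then $|\Phi(x)-b'x^\beta|\le Cx^{\beta'}$ for all $x>0$, with some $b'>0$. Hence
\[
L(z)=z\int_0^\infty e^{-zx}\Phi(x)\,dx=b''z^{-\beta}+O\big(|z|(\re z)^{-\beta'-1}\big),\qquad b''>0 .
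\]
In $Z_K$ the error is at most $CK^{-\beta'-1}|z|^{-\beta}$. For large $K$ we get $|L(z)|\ge\frac12b''|z|^{-\beta}\ge e^{-K|z|^\gamma}$.

(iii) Near $x=0$, the density of $x=\log(c/c_0)$ is $\psi(x)e^{-b/x}$. Here $b>0$, $\psi$ is holomorphic in some disc $|x|\le x_0$, and $\psi(0)>0$. For $\re z>0$,
\[
L(z)=\int_0^{x_0}\psi(x)e^{-b/x-zx}dx+O(e^{-x_0\re z}).
\]
Rotate the segment of integration to the ray $\arg x=-\frac12\arg z$. On the connecting arc, $\re(zx)\ge x_0\re z$ and $\re(1/x)>0$, so the arc contributes $O(e^{-x_0\re z})$. On the ray, the substitution $x=t\sqrt{b/z}$ turns the exponent into $-\sqrt{bz}\,(t+1/t)$, where $|\arg\sqrt{bz}|\le\pi/4$. Laplace's method gives, uniformly as $|z|\to\infty$,
\[
L(z)=\sqrt\pi\,\psi(0)\,b^{1/4}z^{-3/4}e^{-2\sqrt{bz}}(1+o(1))+O(e^{-x_0\re z}).
\]
For $\gamma=1/2$ and large $K$, the first term dominates in $Z_K$, and (H) follows.
\end{proof}

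\begin{rem}
Let $a$ be continuous on a compact interval and attain its minimum at finitely many points. Suppose that near each of them $a$ is smooth and has a nonzero derivative of some order at that point. Then (\ref{power}) holds, with $1/\beta$ the largest order of these minima. This covers all nonconstant real analytic $a$.
\end{rem}

For smooth laws, the free average becomes regular by itself, and no assumption on the initial data is needed. The controls we obtain act only at the end of the time interval, in line with the observation made in \cite{AC} for a uniform parameter.

\begin{theorem}\label{null}
Assume (G) and (H), and suppose that $\mu$ has a density $\rho$ of Gevrey order $1/\gamma$ on $\mathbb{R}$. This is the case for the law of Proposition \ref{examples}(iii). There are $T_0,C,b>0$ such that, for all sufficiently large $T$, every $(u^0,u^1)\in X$ is controllable in average to $(0,0)$ by a control supported in $(T-T_0,T)$, with
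\[
\|f\|\le Ce^{-bT^\gamma}\|(u^0,u^1)\|_X .
\]
\end{theorem}

\begin{proof}
The functions $c^j\rho(c)$, $j=-1,0,1$, have compact support and Gevrey order $1/\gamma$. Their Fourier transforms are thus $O(e^{-2b'|\xi|^\gamma})$ for some $b'>0$. Take $T_0$ and $r$ from Theorem \ref{main}(i), and let $T\ge T_0$ satisfy $b'T^\gamma\ge r$. By (\ref{free}),
\[
\|W(T)(u^0,u^1)\|_{\cG_r^\gamma}\le Ce^{-b'(T\lambda_1)^\gamma}\|(u^0,u^1)\|_X .
\]
Apply Theorem \ref{main}(i) with $y=-W(T)(u^0,u^1)$.
\end{proof}

\begin{rem}
For these laws, the same Fourier decay and (\ref{modes}) show that a control vanishing near $t=T$ produces, from rest, an average in $\cG_{r'}^\gamma$ for some $r'>0$. So the exponent $\gamma$ in Theorem \ref{main} cannot be lowered for them.
\end{rem}

\section{Finite loss of derivatives}\label{s7}

When the law has a sharp edge, a differential operator can replace $Q$ and a single Sobolev norm is enough. Both parts of the next theorem apply to $a(\sigma)=\sigma$ on any finite union $\Upsilon$ of nondegenerate compact intervals of $(0,\infty)$. In that case the density is $2c/|\Upsilon|$ on $\{c^2\in\Upsilon\}$. These are the laws used in the experiments of \cite{AC}.

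\begin{theorem}\label{finite}
Assume (G).
\begin{enumerate}
\item[(i)] Suppose that $\mu$ has an atom at $c_0$, or a density $\rho$ of bounded variation with $\rho(c_0+)>0$. There are $m$ and $T_0$ such that, for $T\ge T_0$ and all initial data and targets in $\Lambda^{-m}X$, (\ref{goal}) holds for some $f\in L^2((0,T)\times\Gamma_0)$.
\item[(ii)] Suppose that $\mu$ has an atom at $c_1$, or a density $\rho$ of bounded variation with $\rho(c_1-)>0$. Let $T>T_*/c_1$. There is $m$ such that, for all initial data and targets in $X$, (\ref{goal}) holds for some $f\in H^{-m}(\mathbb{R};L^2(\Gamma_0))$ with compact support in $(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $c_0=1$ and fix $T_1>T_*$. Suppose first that there is a density, and put $b=\rho(1+)$ and $\varphi(x)=e^x\rho(e^x)$. Then
\[
z\,\E[c^{-z}]=b+\int_{(0,\infty)}e^{-zx}\,d\varphi(x)\longrightarrow b\qquad\text{uniformly as }\re z\to+\infty .
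\]
For $h\in H^n$ supported in $[\delta,\theta]$, put $Qh=sh'/b$. The Mellin transform of $A_jQh$ is $b^{-1}z\,\E[c^{j-z}]\,\tilde h(z)$. By (\ref{planch}),
\[
\|(A_jQh-h)^{(n)}\|\le\omega_n\|h^{(n)}\|\quad(j=0,1),\qquad\text{with }\omega_n\to0 .
\]
In the case of an atom, the same holds with $Qh=h/\mu(\{1\})$.

Fix $n\ge1$ with $2C_0C_1\omega_n\le1/2$. Take $\ell=\ell_0$ from Lemma \ref{hum}(ii) and $T=T_0=\max(T_1,\ell/\lambda_1)$, so that $P$ is the identity. By (\ref{compare}), $\cA QS-\mathrm{Id}$ has norm at most $1/2$ for the norm $\|D^n\cdot\|$. Thus every state of $\Lambda^{-n}X$ is reached from rest in time $T_0$, and hence in any larger time.

(ii) This time we choose the unit of time so that $c_1=1$, and we take $T_1=T$ and $\ell=0$. Suppose first that there is a density, and put $b=\rho(1-)$. As before, $\zeta\,\E[c^\zeta]\to b$ uniformly as $\re\zeta\to+\infty$. For $h\in L^2$ supported in $[\delta,\theta]$, put $Q_nh=(nh-sh')/b\in H^{-1}$. The Mellin transform of $A_{n+j}Q_nh$ is $b^{-1}(n-z)\,\E[c^{n+j-z}]\,\tilde h(z)$. Plancherel's formula on $\re z=-1/2$ gives
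\[
\|A_{n+j}Q_nh-h\|\le\omega_n\|h\|\quad(j=0,1),\qquad\text{with }\omega_n\to0 .
\]
In the case of an atom, take $Q_nh=h/\mu(\{1\})$.

Let $n$ be a multiple of $4$, so that $D^n=(T\Lambda)^n$. Since $A_j\partial_s^n=\partial_s^nA_{n+j}$, we have
\[
D^{-n}\cA\,\partial_s^nQ_nh=(\cR_0A_nQ_nh,\ \cR_1A_{n+1}Q_nh).
\]
This differs from $\cR h$ by at most $2C_0\omega_n\|h\|$. For large $n$, the operator $D^{-n}\cA\,\partial_s^nQ_nS$ is therefore invertible on $X$. For $y\in X$ we can then solve $D^{-n}\cA g=D^{-n}y$ with $g\in H^{-n-1}$ supported in $[\delta,\theta]$.
\end{proof}

\section{Counterexamples}\label{s8}

We finally show that the restrictions on the data and on the time are not artefacts of the method. The argument for (i) is the one used in \cite{BE} for the Schr\"odinger equation, with Wiener's theorem in place of the Riemann--Lebesgue lemma. It implies that the observability inequality assumed in \cite{AC} cannot hold for a law without atoms.

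\begin{proposition}\label{negative}
Consider controls in $L^2((0,T)\times\Gamma_0)$.
\begin{enumerate}
\item[(i)] If $\mu$ has no atoms, then for all $\Omega$, $\Gamma_0$ and $T$ some target in $X$ cannot be reached in average from rest.
\item[(ii)] There is a law with a positive H\"older continuous density on $[1,2]$, which therefore satisfies (H), such that for all $\Omega$, $\Gamma_0$ and $T$ some initial datum in $X$ is not null controllable in average.
\item[(iii)] Let $\Omega=(0,1)$ and $\Gamma_0=\{1\}$, so that $T_*=2$. For any $T<2$ and $c_1>1$, there is a law with support $[1,c_1]$ satisfying (H) for which the averages reachable from rest form a closed subspace of infinite codimension in $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
The direct inequality shows that the $b_k$ are bounded in $U$. By (\ref{modes}), the $k$th mode of the average produced from rest has size at most $C\epsilon_k\|f\|$, where
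\[
\epsilon_k^2=\frac1{\lambda_k}\sum_{j=1,2}\int_0^{T\lambda_k}\big|\E[c^je^{ic\xi}]\big|^2d\xi .
\]

(i) By Wiener's theorem, $\epsilon_k\to0$. So there is a square summable sequence that is not $O(\epsilon_k)$, and it defines a target that cannot be reached.

(ii) Let $R_j=64^j$, and let $\mu$ have the density
\[
\rho(c)=b\Big(1+\sum_{j\ge1}R_j^{-1/3}\cos(R_jc)\Big),\qquad 1\le c\le2,
\]
where $b$ is the normalizing constant. It is positive and H\"older continuous of exponent $1/3$. By Plancherel's theorem, $\epsilon_k\le C\lambda_k^{-1/2}$.

Put $F(\xi)=\E\cos(c\xi)$. By (\ref{free}), $W(T)$ maps the vector $(1,0)$ in the $k$th mode to $(F(T\lambda_k),F'(T\lambda_k))$. Let
\[
F_0(\xi)=\int_1^2\cos(c\xi)\,dc=\frac{\sin\xi\,(2\cos\xi-1)}{\xi}.
\]
Its real zeros are simple, and $|F_0|+|F_0'|\le C/(1+|\xi|)$. For $\xi=R_j+O(1)$,
\[
F^{(i)}(\xi)=\frac b2R_j^{-1/3}F_0^{(i)}(\xi-R_j)+O(R_j^{-1}),\qquad i=0,1 .
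\]
Hence $|F(\xi)|+|F'(\xi)|\ge C^{-1}R_j^{-1/3}$ for such $\xi$ and large $j$.

Testing $\Delta+\lambda^2$ on $\varphi(x)e^{i\lambda x_1}$, with a fixed nonzero $\varphi\in C_c^\infty(\Omega)$, shows that every large $\lambda$ is within a bounded distance of some $\lambda_k$. Choose $k_j$ with $T\lambda_{k_j}=R_j+O(1)$, and take $u^0=\sum_jj^{-1}w_{k_j}$ and $u^1=0$. For large $j$, the free average has size at least $C^{-1}j^{-1}R_j^{-1/3}$ in the mode $k_j$. Any control contributes only $O(R_j^{-1/2})$ to that mode, and so cannot cancel it.

(iii) Here $\lambda_k=k\pi$ and $b_k=\sqrt2(-1)^k$. Consider first the Dirac mass at $1$, and extend $f(T-\cdot)$ by zero to $(0,2)$. Up to signs and a constant factor, the final state is the sequence of its nonconstant Fourier coefficients. This map is bounded below, because $\|f\|^2-\frac12|\int f|^2\ge(1-T/2)\|f\|^2$. Its range has infinite codimension, being orthogonal to the coefficients of all functions of mean zero supported in $(T,2)$.

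These two properties together persist under small perturbations of the operator \cite[Ch.~IV, \S5]{K}. The control map is linear in the law. So they hold for the law that gives mass $1-\epsilon$ to $c=1$ and spreads the mass $\epsilon$ uniformly on $[1,c_1]$, if $\epsilon$ is small. This law satisfies (H) by Proposition \ref{examples}(i).
\end{proof}

Part (iii) shows that the time $T_*/c_0$ in Theorem \ref{main}(ii) cannot be lowered in general. If $c_1>2/T$, a whole subinterval of speeds is controllable in that example, while the average is not even approximately controllable.

\section{Conclusions}

Under (H), exact boundary controllability of one wave equation implies exact controllability in average of Gevrey data in large time. No smallness or arithmetic condition on the speeds is needed. This proves the large-time conjecture of \cite{AC} for regular data, with a finite loss of derivatives for the laws considered there. By Proposition \ref{negative}, some loss is unavoidable. In the positive results the geometry enters only through the two inequalities (\ref{obs}).

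Three questions are not settled here. The first is whether the finitely many exceptional modes in Theorem \ref{main}(ii) can really occur. The second is the optimal value of $m$ in Theorem \ref{finite} for a general domain. The third is whether (F) is enough to control the mean position and the mean velocity together.

\end{document}
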